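\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Var{\mathrm{Var}}
\def\cU{{\mathcal U}}
\def\cB{{\mathcal B}}
\def\cP{{\mathcal P}}
\def\ii{\mathrm{i}}

\title[Equivalence of two sampling rules in an urn and ball model]{Thresholds for the
equivalence of two sampling rules in an urn and ball model with heavy tailed distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An urn contains balls of about $K$ colors. The numbers of balls per color are i.i.d., with
an unknown law whose weights are within a factor two of those of a reference law with full
support. The total number of balls is observed, and a fraction $p\to0$ of them is sampled,
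either with replacement or by independent selection. We determine when the two rules are
asymptotically equivalent in Le Cam's sense. If the reference law has finite variance, the
condition is $Kp^2\to0$, and changing the selection probability does not help. If it is of
Pareto type with shape parameter $1<a<2$, the condition is $Kp^{5a+2}\to0$. In the latter
case the selection probability $p/(1+p)$ gives equivalence for all
$p\le(\log K)^{-21/(2-a)}$, whereas no selection probability does when
$p\ge(\log K)^{-1/2+\epsilon}$.
\end{abstract}

\keywords{Le Cam distance, sampling with replacement, Pareto distribution, Weibull distribution.}

\maketitle

\section{Introduction}
An urn contains balls of about $K$ colors, where $K$ is large. The numbers of balls of the
various colors, called their sizes, are i.i.d.\ with a heavy tailed distribution. A small
fraction $p$ of the $V$ balls is sampled, and one records the number $W_j$ of colors seen
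exactly $j$ times, for each $j\ge1$. From these data one wishes to infer the number of
colors and the distribution of their sizes. In Internet measurements, the balls are packets
and the colors are flows.

Fricker, Guillemin and Robert~\cite{FGR} study this problem for two rules. In the
\emph{uniform model}, $pV$ balls are drawn with replacement. In the \emph{probabilistic
model}, each ball is selected independently with probability $p$. They show that in both
models the mean proportion of colors seen $j$ times is close to the same mixed Poisson
probability, and they conclude that the rules agree as $p\to0$. We ask how far this
agreement extends from mean values to inference as a whole. The two models are called
equivalent if the data of each can be converted into the data of the other, without
knowledge of the parameters and with an error tending to $0$ in total variation. Every
decision problem with bounded loss then has the same asymptotic risks in both.

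We assume that $V$ is observed, that $p\to0$, and that the size distribution is known only
to lie within a factor two of a reference law with full support. The range of equivalence
is given by the following table, in which $q$ is the selection probability of the
probabilistic model and $\epsilon>0$ is arbitrary.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Reference law & $q=p$ & best choice of $q$\\ \hline
finite variance & iff $p\ll K^{-1/2}$ & iff $p\ll K^{-1/2}$\\ \hline
Pareto, $1<a<2$ & iff $p\ll K^{-1/(5a+2)}$ & holds if $p\le(\log K)^{-21/(2-a)}$\\
 & & fails if $p\ge(\log K)^{-1/2+\epsilon}$
\end{tabular}
\end{center}
The first row covers Weibull laws and Pareto laws with $a>2$. The critical exponent for
$q=p$ thus jumps from $1/2$ to $1/12$ as $a$ decreases through $2$. The positive result in
the last cell is obtained with $q=p/(1+p)$. Above the threshold $K^{-1/(5a+2)}$ the
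probabilistic model with $q=p$ is the more informative of the two, although the error
bounds of~\cite{FGR} favor the uniform model.

The exponent $5a+2$ has an informal explanation. A color seen $j$ times reveals its size up
to a relative error $j^{-1/2}$, and so the sample resolves about $d=(Kp^a)^{1/(2a+1)}$
features of a Pareto law. Replacement multiplies the variance of the noise by about $1+p$.
Over $d$ features, this starts to matter when $p\sqrt d$ is of order one.

The classical comparisons of sampling with and without replacement concern the laws of the
samples themselves. See Stam~\cite{Stam}, Diaconis and Freedman~\cite{DF} and, for recent
refinements, Johnson \emph{et al.}~\cite{JGK}. Stam's bound on the relative entropy is of
order $Kp^2$ here, so it does not reach beyond the first row of the table. Wu and
Yang~\cite{WY} relate the sampling rules at the level of the sample complexity of counting
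colors. Experiments that differ only by their sample size are compared by Low and
Zhou~\cite{LZ} and by Axelrod \emph{et al.}~\cite{AGHSV}. The scale $1/\sqrt d$, and the
idea of completing a sample by draws from an estimated law, come from that line of work.
The dimension $d$ appears, up to logarithms, in the study of Poisson mixtures by Shen and
Wu~\cite{SW}. The relation $q/(1-q)=p$ is the usual finite population correction, and these
odds also govern the minimax rate of Polyanskiy and Wu~\cite{PW} for counting colors. Our
lower bounds use hypercube priors as in~\cite{AGHSV,RSH}, information densities as
in~\cite{VH}, and generating functions on circles as in~\cite{PW}.

Section~\ref{notation} introduces the models and some basic tools. In Section~\ref{means},
the mean values of one model are estimated from the data of the other. These estimates are
used in Section~\ref{poisson} to convert samples. The lower bounds and the four theorems
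summarized in the table are proved in Section~\ref{comparison}.
Section~\ref{conclusion} contains concluding remarks.

\section{Notation and basic results}\label{notation}
\subsection{Definitions and assumptions}
We fix a reference law $\mu^0$ on $\{1,2,\dots\}$ with $\mu^0_n>0$ for all $n$, and consider
two cases.
\begin{description}
\item[Finite variance] $\sum_n n^2\mu_n^0<\infty$.
\item[Pareto type] $\mu^0_n\asymp n^{-a-1}$, with $1<a<2$.
\end{description}
The urn has $K_0$ colors, whose sizes $v_1,\dots,v_{K_0}$ are i.i.d.\ with law $\mu$, and
$V=\sum_i v_i$. The unknown parameter $(K_0,\mu)$ satisfies
\[
K/2\le K_0\le 2K,\qquad \mu^0_n/2\le\mu_n\le2\mu^0_n\quad(n\ge1).
\]
The number of sampled balls of a color is its \emph{count}, and $W=(W_j)_{j\ge1}$.

\begin{definition}[Sampling models]
In each of the following experiments, the observation is $(W,V)$. In $\cU_p$,
$\lfloor pV\rfloor$ balls are drawn uniformly with replacement. In $\cB_q$, each ball is
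selected independently with probability $q$. In the auxiliary model $\cP_p$, each ball is
drawn an independent Poisson number of times, with mean $p$.
\end{definition}

Throughout, $K\to\infty$, $p=p(K)\to0$ and $L=\log K$. The positive constants $c,C$ do not
depend on $K$ or on the parameter, and may change from line to line. All asymptotic
estimates, including $O_P$ and $o_P$, are uniform in the parameter.

\subsection{Le Cam's distance and a smoothing inequality}
Total variation distances are normalized to lie in $[0,1]$. The deficiency
$\delta(\mathcal E,\mathcal F)$ is the infimum, over Markov kernels applied to the
observation of $\mathcal E$, of the supremum over the parameter of the distance between the
resulting law and the law in $\mathcal F$. It satisfies the triangle inequality. Le Cam's
distance~\cite{LC} is
$\Delta(\mathcal E,\mathcal F)=\max(\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E))$.

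\begin{lemma}\label{order}
We have $\delta(\cB_q,\cB_{q'})=0$ if $q\ge q'$, $\delta(\cP_p,\cP_{p'})=0$ if $p\ge p'$, and
$\delta(\cB_q,\cP_p)=0$ if $q\ge1-e^{-p}$. If $Kp\to\infty$ and $p_\pm=p(1\pm(Kp)^{-1/3})$, then
\[
\delta(\cP_{p_+},\cU_p)\to0\quad\text{and}\quad\delta(\cU_p,\cP_{p_-})\to0 .
\]
\end{lemma}
\begin{proof}
The first two statements follow by thinning. For the third, thin to $q=1-e^{-p}$ and replace
each selected ball by a Poisson number of copies, conditioned to be positive. Finally,
$\cP_{p_\pm}$ consists of a Poisson number of draws with mean $p_\pm V$. Since $V\ge K/2$,
Chebyshev's inequality shows that $\lfloor pV\rfloor$ lies between these two numbers with
probability tending to $1$. It then suffices to discard draws at random.
\end{proof}

The Chen--Stein method~\cite{BHJ} gives
\begin{equation}\label{cs}
\|\mathrm{Bin}(m,u)-\mathrm{Poi}(mu)\|_{tv}\le u .
\end{equation}
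The next lemma absorbs small errors in the total number of balls.

\begin{lemma}[Smoothing]\label{smooth}
Let $Y,V,V',S,m$ be random variables, the last four with integer values. Suppose that, given
$(Y,V-S,V'-S,m)$, the variable $S$ is a sum of $m$ independent uniform variables on
$\{1,\dots,b\}$, with $b\ge2$. Then
\[
\|\P((Y,V)\in\cdot)-\P((Y,V')\in\cdot)\|_{tv}\le\E\min\left(1,\frac{C|V-V'|}{b\sqrt m}\right),
\]
where the minimum is $1$ if $m=0$.
\end{lemma}
\begin{proof}
The conditional law of $S$ is unimodal, so its distance from its translate by $1$ is its
largest atom. This atom is $1/b$ if $m=1$. For $m\ge2$ it is at most
$\frac1{2\pi}\int_{-\pi}^{\pi}\bigl|\frac{\sin(bx/2)}{b\sin(x/2)}\bigr|^m dx\le C/(b\sqrt m)$.
\end{proof}

In our applications $S$ is the total size of some \emph{auxiliary} colors. Suppose that, for
every $n\le b$, a color is unseen and of size $n$ with probability at least $u$. By an extra
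randomization we select a part of probability exactly $u$ of each of these events, and we
call the color auxiliary on their union. Its size is then uniform on $\{1,\dots,b\}$.

\section{Computation and estimation of mean values}\label{means}
In this section $\mu^0$ is of Pareto type. We set
\[
N=Kp^a,\quad d=N^{1/(2a+1)},\quad \sigma=\sqrt N/p,\qquad
w_1=Kp,\quad w_j=Nj^{-a-1}\ \ (j\ge2),
\]
and $\lambda_n=K_0\mu_n\asymp Kn^{-a-1}$. Note that $\sigma/\sqrt K\to\infty$.

Let $P(n,\cdot)$ be the Poisson law with mean $pn$ and $B(n,\cdot)$ the binomial law with
parameters $(n,q)$. Their generating functions are $\phi_P^n$ and $\phi_B^n$, where
$\phi_P(z)=e^{-p(1-z)}$ and $\phi_B(z)=1-q(1-z)$. Their rates are $r_P=p$ and $r_B=q$. We
use matrix notation, so that $(\lambda P)_j=\sum_n\lambda_nP(n,j)$.

\subsection{Bounds for mean values}
\begin{lemma}\label{mean}
Let $X$ be a Poisson or binomial kernel with rate $r\sim p$. Then $(\lambda X)_j\asymp w_j$
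for $j\ge1$, and
\[
\sum_n\lambda_nX(n,j)(rn-j)^2\le Cjw_j\ \ (j\ge2),\qquad
\sum_n\lambda_nX(n,j)\,n^2\le C\sigma^2\ \ (j=0,1).
\]
\end{lemma}
\begin{proof}
The ratio of the binomial weight to the Poisson weight with the same mean is
$\P(\mathrm{Poi}(n-rn)=n-j)/\P(\mathrm{Poi}(n)=n)\le C$. For the upper bounds we may
therefore take $X$ Poisson. Comparing the $n$th term with an integral over $[rn,r(n+1)]$
gives, for $j\ge2$ and $k\in\{0,2\}$,
\[
\sum_n\lambda_nX(n,j)|rn-j|^k\le\frac{CN}{j!}\int_0^\infty x^{j-a-1}e^{-x}(|x-j|+1)^k\,dx
\le Cj^{k/2}w_j .
\]
By Stirling's formula, for each fixed $b$,
\begin{equation}\label{stirling}
X(n,j)\ge c_b\,j^{-1/2}\quad\text{if } 0\le rn-j\le b\sqrt j .
\end{equation}
This gives the lower bound for $j\ge2$. For $j\le1$, use $X(1,1)\sim p$, $X(n,1)\le rn$ and
$X(n,0)+X(n,1)\le Ce^{-pn/2}$.
\end{proof}

\subsection{Estimation of one model from the other}
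We now assume that, for a fixed $\epsilon>0$,
\begin{equation}\label{hyp}
N\ge K^\epsilon,\qquad p^{2-a}=O(L^{-21}),\qquad \kappa^2d\to0,\quad\text{where }
\kappa=\left|\frac{q}{p(1-q)}-1\right| .
\end{equation}
Let $(X,Z)$ be either $(P,B)$ or $(B,P)$. The data come from $X$ and the target is $Z$. Put
$\alpha=p+\kappa=O(L^{-21})$ and $\rho=r_Z/r_X=1+O(\alpha)$.

A first approximation to $Z$ is obtained by rescaling the counts. Let $M(l,\cdot)$ be the
law of $\lfloor\rho(l+U)\rfloor$ for $l\ge2$, with $U$ uniform on $[0,1]$, and let
$M(0,0)=M(1,1)=1$. Define
\[
f=\lambda X,\qquad f'=fM,\qquad g=\lambda Z,\qquad D=g-f' .
\]
With $J=L^{12}$, set
\[
(\eta_j,s_j)=(L^{-9},\,w_j)\ \text{ for } j\le J,\qquad
(\eta_j,s_j)=(\kappa+j^{-1/2},\,w_j\sqrt j)\ \text{ for } j>J .
\]
Then $\sup_j\eta_j\to0$ and $s_j\le K$. Finally, let $\ell(s)=\log^4(e+s)/(1+s)$.

\begin{proposition}\label{estim}
Assume \eqref{hyp}. For all $j\ge1$, $|D_j|\le C\eta_jw_j$. Moreover, from independent
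Poisson variables $W_l(t)$ with means $tf_l$, $l\ge1$, where $0\le t\le1$, one can compute
estimators such that $|\hat D_j|\le C\eta_jw_j$, $\hat f_j\asymp w_j$ and
\[
\E(\hat D_j-D_j)^2\le C\eta_j^2w_j^2\,\ell(ts_j),\qquad
\E(\hat f_j-f'_j)^2\le Cw_j^2\,\ell(ts_j).
\]
\end{proposition}
\begin{proof}
The bound on $D_j$ and Lemma~\ref{mean} imply $f_j'\asymp w_j$. Projecting the estimators on
the corresponding intervals does not increase their errors, and settles the case $ts_j\le1$.
We may thus assume $s=ts_j\ge1$.

We have $\phi_Z=\phi_X\circ\psi$, where $\psi(z)=1+p^{-1}\log(1-q(1-z))$ if $X=P$, and
$\psi(z)=1-(1-e^{-p(1-z)})/q$ if $X=B$. In both cases
\begin{equation}\label{psi}
\psi(z)=1-\rho(1-z)+O(p)=z+O(\alpha),\qquad|z|\le2 .
\end{equation}

\emph{Small counts: $j\le J$.} Let $T(l,j)$ be the coefficient of $z^j$ in $\psi(z)^l$, so
that $g=fT$ and $D=f(T-M)$. Cauchy's inequality on the circles of radii $1/2$ and $2$ gives
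\begin{equation}\label{T}
|T(l,j)-\ind{l=j}|\le2^{-|l-j|}\bigl((1+C\alpha)^l-1\bigr)\le C\alpha j\,(2/3)^{|l-j|}.
\end{equation}
The last bound also holds for $M$. For $j\ge2$ we have in addition $M(1,j)=0$ and
$|T(1,j)|\le Cp2^{-j}$ by \eqref{psi}, whence $|T(1,j)|w_1\le Cp^{2-a}w_j$. The coefficients
$A_l=T(l,j)-M(l,j)$ therefore satisfy
\[
A_0=0,\qquad\sup_l|A_l|\le C\eta_j,\qquad\sum_{l\ge1}|A_l|w_l\le C\eta_jw_j .
\]
This bounds $D_j$. The estimator $t^{-1}\sum_lA_lW_l(t)$ is unbiased, with variance at most
$C\eta_j^2w_j/t$. For $f'_j$, use the coefficients $M(l,j)$.

\emph{Large counts: $j>J$.} For complex $x$ near $0$,
\[
\log\phi_X(e^{\ii x})=r_X\bigl(\ii x-b_Xx^2/2+O(|x|^3)\bigr),\qquad b_P=1,\quad b_B=1-q .
\]
The definition of $\kappa$ gives $b_Z-\rho b_X=O(\kappa)$, and hence
\begin{equation}\label{logpsi}
\log\psi(e^{\ii x})=\ii\rho x+O(\kappa|x|^2+|x|^3).
\end{equation}
Since $\rho\sum_mM(m,j)=1$, and $|j-\rho m|\le2$ whenever $M(m,j)>0$, the function
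$\Theta(x)=\rho\sum_mM(m,j)e^{\ii(j-\rho m)x}$ equals $1+O(|x|)$. Define
\[
G_l(x)=e^{-\ii jx}\bigl(\psi(e^{\ii x})^l-e^{\ii\rho lx}\Theta(x)\bigr),\qquad
F_n(x)=e^{-\ii r_Znx}\bigl(\phi_Z(e^{\ii x})^n-\phi_X(e^{\ii\rho x})^n\Theta(x)\bigr).
\]
Thus $\sum_lX(n,l)G_l(x)=e^{\ii(r_Zn-j)x}F_n(x)$.

Call $n$ \emph{central} if $|r_Zn-j|\le j/4$. For central $n$ and a small constant $x_0$,
Fourier inversion gives
\begin{equation}\label{inv}
(Z-XM)(n,j)=\frac1{2\pi}\int_{-x_0}^{x_0}e^{\ii(r_Zn-j)x}F_n(x)\,dx+O(e^{-cj}).
\end{equation}
On the rectangle $|\Re x|\le2x_0$, $|\Im x|\le j^{-1/2}$, each of the two terms of $F_n$ is
$O(e^{-cj(\Re x)^2})$. Their logarithms differ by $O(\kappa j|x|^2+j|x|^3+|x|)$, which is
$O(\eta_j(1+\sqrt j|x|)^3)$. By Cauchy's inequality,
\begin{equation}\label{Fn}
|F_n^{(k)}(x)|\le C\eta_j\,j^{k/2}e^{-cjx^2},\qquad -x_0\le x\le x_0,\quad k\le2 .
\end{equation}

Fix an even function $\zeta$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, with
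$|\zeta^{(k)}|\le C^{k+1}k^{2k}$ for all $k$ (a Gevrey cutoff). For $1\le\xi\le C\sqrt L$,
put $\omega=\xi/\sqrt j$ and
\[
A_l=\frac1{2\pi}\int\zeta(x/\omega)G_l(x)\,dx,\qquad
\hat D_j=\frac1t\sum_{l\in\mathcal L}A_lW_l(t),\qquad\mathcal L=\{l:|\rho l-j|\le j/2\}.
\]
Note that $\eta_j\xi^3\to0$. By \eqref{logpsi}, for $l\in\mathcal L$ the function
$e^{-\ii(\rho l-j)x}G_l(x)$ is $O(\eta_j\xi^3)$ on the disc $|x|\le3\omega$. Integrating by
parts $k$ times and optimizing over $k$ yields
\begin{equation}\label{Al}
|A_l|\le C\eta_j\xi^3\omega\exp\bigl(-c\sqrt{\omega|\rho l-j|}\bigr),\qquad l\in\mathcal L .
\end{equation}
Consequently $\Var(\hat D_j)\le C\eta_j^2\xi^6\omega w_j/t=C\eta_j^2w_j^2\xi^7/s$.

We turn to the bias. For central $n$, the sum $\sum_{l\ge0}X(n,l)A_l$ is the main term of
\eqref{inv} with the factor $\zeta(x/\omega)$ inserted. We bound the complementary integral
by means of \eqref{Fn}, both directly and after two integrations by parts, and obtain
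\begin{equation}\label{bias}
\Bigl|(Z-XM)(n,j)-\sum_{l\ge0}X(n,l)A_l\Bigr|\le
\frac{C\eta_j\,j^{-1/2}e^{-c\xi^2}}{1+(r_Zn-j)^2/j}+Ce^{-cj}.
\end{equation}
Since $\lambda_n\le Cpw_j$ for central $n$, the first term contributes at most
$C\eta_jw_je^{-c\xi^2}$ to the bias.

The other contributions are negligible. By \eqref{psi}, $|A_l|\le Ce^{C\alpha l}$ for all
$l$. For central $n$, Chernoff's bound then shows that omitting the indices
$l\notin\mathcal L$ costs $O(e^{-cj})$. For the other $n$, the quantities $Z(n,j)$,
$(XM)(n,j)$ and $\sum_{|\rho l-j|\le j/8}X(n,l)$ are $O(e^{-cj})$, and for the remaining
$l\in\mathcal L$ we have $|A_l|\le C\exp(-cj^{1/4})$ by \eqref{Al}. Summed against
$\lambda_n$, all these terms are at most $CK\exp(-cj^{1/4})\le C\eta_jw_j/K$, because
$j>L^{12}$.

Taking for $\xi^2$ a large constant multiple of $\log(e+s)$ gives the stated mean square
error. The computation of the bias with $\zeta=0$, in which the factor $e^{-c\xi^2}$ is
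absent, gives $|D_j|\le C\eta_jw_j$. To estimate $-f'_j$, keep only the second terms of
$G_l$ and $F_n$. All the bounds then hold with $1$ in place of $\eta_j$.
\end{proof}

\section{Conversion of samples and Poisson approximation}\label{poisson}
When the sample is very sparse, it is enough to adjust $W_1$.

\begin{proposition}\label{sparse}
Let $q=p$ or $q=p/(1+p)$. Then $\Delta(\cU_p,\cB_q)\to0$ if $\mu^0$ has finite variance and
$Kp^2\to0$. The same is true if $\mu^0$ is of Pareto type and $N\le K^{\epsilon_0}$, where
$\epsilon_0>0$ depends only on $a$.
\end{proposition}
\begin{proof}
The quantity $\beta=\sum_n\mu^0_n\,n\min(1,pn)$ is $O(p)$ in the first case and
$O(p^{a-1})$ in the second. For small $\epsilon_0$, we have in both cases $Kp^2\to0$ and
$(1+\sqrt{Kp})\beta\to0$.

Take an infinite sequence of draws with replacement. Let $m=\lfloor pV\rfloor$ and let $m'$
be $\mathrm{Bin}(V,q)$. Then $m+m'=O_P(Kp)$ and $m-m'=O_P(1+\sqrt{Kp})$. Consider the event
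that the first $m'$ balls are distinct, and that each draw of rank in
$(\min(m,m'),\max(m,m')]$ has a color occurring only once among the first $\max(m,m')$
draws. Given the urn and $m'$, its complement has probability at most
\[
\frac{m'^2}{V}+|m-m'|\sum_i\frac{v_i}V\min\Bigl(1,\frac{(m+m')v_i}{V}\Bigr)
=O_P\bigl(Kp^2+(1+\sqrt{Kp})\beta\bigr).
\]
The two models are thus coupled so that, with probability tending to $1$, their observations
differ only by the addition of $m'-m$ to $W_1$. The observer can make this change in either
direction.
\end{proof}

For denser samples we correct the counts sequentially, by means of the estimators of
Proposition~\ref{estim}.

\begin{proposition}\label{upper}
If $\mu^0$ is of Pareto type and \eqref{hyp} holds, then $\Delta(\cP_p,\cB_q)\to0$.
\end{proposition}
\begin{proof}
We convert the data of $X$ into data of $Z$, for both choices of $(X,Z)$.

\emph{Step 1: a Poisson number of colors.} Let $b=\lfloor1/p\rfloor$. For $n\le b$ we have
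$\mu_n\min(X(n,0),Z(n,0))\ge cp^{a+1}$. So in both models there are auxiliary colors, whose
number is of order $N$ with probability tending to $1$. By Lemma~\ref{smooth}, they absorb
errors $o_P(\sigma)$ in $V$.

A color is seen or auxiliary with probability $O(p)$. By \eqref{cs}, the urn can be coupled
with one that has a Poisson number of colors, of mean $K_0$, so that the seen and auxiliary
colors coincide with probability $1-O(p)$. The numbers of the other colors differ by
$O_P(\sqrt K)$. Their sizes are i.i.d.\ with bounded mean, so their totals can be made to
differ by $O_P(\sqrt K)=o_P(\sigma)$. We may therefore assume in both models that the number
of colors is Poisson. The pairs (size, count) then form a Poisson process, with intensity
$\lambda_nX(n,l)$ for the data and $\lambda_nZ(n,j)$ for the target.

\emph{Step 2: the counts.} Distribute the colors independently and uniformly among $K$
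batches, numbered $m=0,\dots,K-1$. Before treating batch $m$, compute $\hat D_j$ and
$\hat f_j$ from the original counts of the earlier batches, so that $t=m/K$. Then do the
following in batch $m$.
\begin{enumerate}
\item Replace each count $l\ge1$ by a count $j$ with law $M(l,\cdot)$. Note that $j\ge1$.
\item Delete each color with new count $j$ with probability $\hat D_j^-/\hat f_j$. This is
$O(\eta_j)$, hence less than $1$ for large $K$.
\item For each $j\ge1$, add a Poisson number of colors with count $j$, of mean $\hat D_j^+/K$.
\end{enumerate}
Here $x^+$ and $x^-$ are the positive and negative parts of $x$. Let $\hat W$ be the
resulting numbers of colors, summed over the batches. Given the earlier batches, the output
of batch $m$ is Poisson with intensity $\hat g_j/K$, where
\[
\hat g_j-g_j=\hat D_j-D_j+\hat D_j^-(\hat f_j-f_j')/\hat f_j .
\]
We have $K^{-1}\sum_m\ell(ms/K)\le C\min(1,s^{-1}\log^5(e+s))$ for $s\le K$, and
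$s_j=(d^2/j)^{a+1/2}$ for $j>J$. Proposition~\ref{estim} therefore gives
\begin{align*}
\Xi&:=\frac1K\sum_m\sum_{j\ge1}\frac{\E(\hat g_j-g_j)^2}{g_j}\\
&\le CJL^{-18}L^5+C\sum_{j>J}\Bigl(\kappa^2+\frac1j\Bigr)
\frac{\min(s_j,\log^5(e+s_j))}{\sqrt j}\le C\Bigl(\frac1L+\kappa^2d\Bigr)\to0 .
\end{align*}

For the analysis only, give each output color with count $j$ a size $n'$ with law
$\nu_j(n')=\lambda_{n'}Z(n',j)/g_j$. For a color that comes from the data, the true size $n$
has conditional law $\nu'_j(n)=\lambda_n(XM)(n,j)/f'_j$ given $j$. We couple $n'$ with $n$
maximally, and independently of the deletion. We also add to the output a Poisson process of
unseen colors with intensity $\lambda_nZ(n,0)$. It shares the part of intensity
$\lambda_n\min(X(n,0),Z(n,0))$, including the auxiliary colors, with the true unseen colors.
Let $V'$ be the total size of the output.

The relative entropy of $\mathrm{Poi}(x)$ with respect to $\mathrm{Poi}(y)$ is at most
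$(x-y)^2/y$. By the chain rule over the batches and convexity, the relative entropy of the
output process with respect to the target process is at most $\Xi$. By Pinsker's inequality,
the law of $(\hat W,V')$ is within $o(1)$ of the required law.

\emph{Step 3: the total number of balls.} It remains to approximate $V'$ by an observable
quantity. Let $e_X(n,l)=n-l\ind{l\ge2}/r_X$, and define $e_Z$ in the same way. The sums of
$e_X$ over the urn and of $e_Z$ over the output are
\[
R=V-\frac1{r_X}\sum_{l\ge2}lW_l,\qquad R'=V'-\frac1{r_Z}\sum_{j\ge2}j\hat W_j .
\]
Since $X(n,\cdot)$ has mean $r_Xn$, and by Lemma~\ref{mean},
\begin{equation}\label{e}
\sum_{n,l}\lambda_nX(n,l)e_X(n,l)=\frac{f_1}{r_X},\qquad
\sum_{n,l}\lambda_nX(n,l)e_X(n,l)^2\le C\sigma^2,
\end{equation}
and similarly for $Z$. Put $\gamma=g_1/r_Z-f_1/r_X$. The statistic
$\hat\gamma=\sum_lT(l,1)W_l/r_Z-W_1/r_X$ is unbiased for $\gamma$. The coefficient of $W_1$
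is $O(1)$ by \eqref{psi}, and the others are $O(\alpha(2/3)^l/p)$ by \eqref{T}. Hence
$\Var(\hat\gamma)\le C(Kp+\alpha^2\sigma^2)=o(\sigma^2)$. The observer reports $\hat W$ and
\[
\hat V=\Bigl\lfloor R+\hat\gamma+\frac1{r_Z}\sum_{j\ge2}j\hat W_j\Bigr\rfloor .
\]
By Lemma~\ref{smooth}, it suffices to prove that $R'-R-\gamma=o_P(\sigma)$.

Given the earlier batches, the contribution of batch $m$ to $R'-R$ has mean
\[
\frac1K\Bigl(\gamma+\sum_{j\ge1}(\hat g_j-g_j)\sum_n\nu_j(n)e_Z(n,j)\Bigr).
\]
By \eqref{e} and the Cauchy--Schwarz inequality, the sum of these means is
$\gamma+O_P(\sigma\sqrt\Xi)$. What remains is a martingale. Its conditional variances are the
integrals of the squared contributions of single colors against the Poisson intensities. An
added color contributes $e_Z(n',j)$, an unseen color that is not shared contributes $\pm n$,
and a seen color contributes
\[
-\ind{\text{deleted}}\,e_Z(n',j)+\bigl[e_Z(n,j)-e_X(n,l)\bigr]+\bigl[e_Z(n',j)-e_Z(n,j)\bigr].
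\]

Deletions and additions give a total variance at most $C\sigma^2\sup_j\eta_j$. The first
bracket vanishes for $l=1$. For $l\ge2$ it is always $O(1/p)$, and it is $O(\alpha l/p)$ when
$j=l$. Since $1-M(l,l)\le C\alpha l$, it gives at most
$Cp^{-2}\sum_{l\ge2}\alpha lw_l\le C\alpha\sigma^2$. Finally,
\[
f'_j|\nu_j(n)-\nu'_j(n)|\le\lambda_n|(Z-XM)(n,j)|+|D_j|\nu_j(n).
\]
So the second bracket and the unseen colors give at most $C\Gamma+C\sigma^2\sup_j\eta_j$,
where
\[
\Gamma=\sum_n\lambda_n\sum_{j\ge0}|(Z-XM)(n,j)|\,e_Z(n,j)^2 .
\]
The inner sum is at most $C\min(n^2,n/p)$: use the second factorial moment of the count if
$pn\le1$, and its variance otherwise. For fixed $y>1$, the terms with $pn\notin[1/y,y]$
therefore add up to at most $C(y^{a-2}+y^{1-a})\sigma^2$. The other $n$ have total intensity
$O(N)$. For them, $Z(n,\cdot)$ and $(XM)(n,\cdot)$ are both within $o(1)$ of
$\mathrm{Poi}(pn)$, and $pe_Z$ has a bounded fourth moment under both. These terms add up to
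$o(\sigma^2)$. Letting $y\to\infty$ gives $\Gamma=o(\sigma^2)$, as required.
\end{proof}

\section{Comparison of the uniform and probabilistic models}\label{comparison}
\subsection{Distributions with finite variance}
In this case, balls drawn twice account for a positive proportion of $W_2$. That proportion
depends on the unknown law, and so no choice of $q$ can compensate for it.

\begin{theorem}\label{thm1}
Let $\mu^0$ have finite variance. If $Kp^2\to0$, then $\Delta(\cU_p,\cB_p)\to0$. Otherwise
there is no sequence $q=q(K)$ such that $\Delta(\cU_p,\cB_q)\to0$.
\end{theorem}
\begin{proof}
The first assertion is in Proposition~\ref{sparse}. For the second, pass to a subsequence
along which $Kp^2$ has a limit in $(0,\infty]$. Let $h=(1,-2,1,0,\dots)$, so that
$\sum h_n=\sum nh_n=0$ and $\sum n^2h_n=2$. Fix small constants $s\ge0$ and $\tau>0$. We
compare the parameters $(K,\mu)$ and $(K,\mu+th)$, where $\mu=\mu^0+sh$ and
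$t=\tau/(p\sqrt K)\to t_0=O(\tau)$.

We use the affinity $\mathcal A=\sum\sqrt{Q_0Q_1}$ of the two laws $Q_0,Q_1$ of the
observation. It is uniformly continuous in total variation and does not decrease under Markov
kernels. Let $X$ be a Poisson or binomial kernel with rate $r\sim\varrho p$, where
$0<\varrho<\infty$.

First, $W$ and $V$ are asymptotically independent under each parameter. Indeed, replace the
size of every seen color by an independent draw from the law of the size of an unseen color.
The new total $V^*$ is independent of $W$, and
\[
\Var(V-V^*)\le CK\,\E\bigl(v_1^2\min(1,rv_1)\bigr)=o(K).
\]
Apply Lemma~\ref{smooth} with $b=2$ to $V$ and $V^*+\lfloor\E(V-V^*)\rfloor$. It shows that
the law of $(W,V)$ is within $o(1)$ of a product law, hence of the product of its marginals.

Second, the affinity $\mathcal A_V$ of the two laws of $V$ is at least $1/2$ for small $\tau$
and large $K$. To see this, couple the sizes maximally. The difference of the totals has mean
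$0$ and variance $O(Kt)$, so Lemma~\ref{smooth} bounds the distance by $C\sqrt t+o(1)$.

Third, by \eqref{cs}, $W$ is within $O(p)$ of a sequence of independent Poisson variables.
Their means are $f_j=K(\mu X)_j$ and $\tilde f_j=f_j+Kt(hX)_j$ under the two parameters, and
the affinity is $\exp(-\frac12\sum_{j\ge1}(\tilde f_j^{1/2}-f_j^{1/2})^2)$. We have
$(hX)_1=O(p^2)$, $f_1\asymp Kp$ and
\[
\sum_{j\ge3}\frac{(hX)_j^2}{(\mu X)_j}\le C\sum_{j\ge3}\sum_{n\le3}X(n,j)=O(p^3).
\]
The terms $j\ne2$ thus add up to $O(Kt^2p^3)=o(1)$. Moreover $(hX)_2\sim r^2$ and
$f_2\sim Kr^2m_X/2$, where $m_P=\sum n^2\mu_n$ and $m_B=\sum n(n-1)\mu_n$. Altogether,
\[
\mathcal A=\mathcal A_V\exp\left(-\frac{\varrho^2\tau^2}{(\sqrt{m_X}+\sqrt{m_X+2t_0})^2}\right)+o(1).
\]

By Lemma~\ref{order}, this formula with $X=P$ and $\varrho=1$ also holds for $\cU_p$. Suppose
that $\Delta(\cU_p,\cB_q)\to0$. Since the affinity in $\cB_q$ is monotone in $q$, we must have
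\[
\frac qp\longrightarrow\frac{\sqrt{m_B}+\sqrt{m_B+2t_0}}{\sqrt{m_P}+\sqrt{m_P+2t_0}} .
\]
Letting $\tau\to0$ shows that $\lim q^2/p^2=m_B/m_P$. The right-hand side is strictly
increasing in $s$, while $q$ does not depend on $s$. This is a contradiction.
\end{proof}

\subsection{Pareto distributions with equal rates}
We first bound from below the cost of raising the rate of the Poisson model.

\begin{proposition}\label{lower}
Let $\mu^0$ be of Pareto type, $N\ge K^\epsilon$ and $p'\ge p(1+u/\sqrt d)$, where
$\epsilon,u>0$ are fixed. Then $\liminf\delta(\cP_p,\cP_{p'})\ge cu^2/(1+cu^2)$, with $c>0$
independent of $u$.
\end{proposition}
\begin{proof}
By Lemma~\ref{order} we may take $p'=p(1+\tau)$ with $\tau=u/\sqrt d$. For $1\le k\le d$, the
set $I_k=\{n:d^2+kd\le pn<d^2+(k+1)d\}$ satisfies $\mu^0(I_k)\asymp1/K$. Let the $\theta_k$
be independent and uniform on $\{0,1\}$. Take $K_0=K$, and let $\mu^\theta$ be proportional
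to $\mu^0(1+\frac12\sum_k\theta_k\mathbf 1_{I_k})$.

As $K_0$ is now known, observing $W$ amounts to observing the vector of all $K$ counts in
random order. Call this vector $Y$ at rate $p$ and $Y'$ at rate $p'$. We write
$Y'_i=Y_i+E_i$, where $E_i$ is Poisson with mean $\tau pv_i$ given $(v_i,Y_i)$. Consider the
information density
\[
\imath=\imath(\theta,Y),\qquad\imath(\theta,y)=\log\frac{\P(Y=y\mid\theta)}{\P(Y=y)},
\]
and its analog $\imath'$ for $Y'$.

\emph{Step 1: the variances of $\imath$ and $\imath'$ are at most $Cd$.} Let
$Q^\theta=\mu^\theta P$, $Q=\mu^0P$ and $Q_k=(\mu^0\mathbf 1_{I_k})P$. Changing $\theta_k$
changes $\log Q^\theta(y)$ by at most $\varphi_k(y)=Q_k(y)/Q(y)+C/K$. We have
$\E(\varphi_k(Y_1)\mid\theta)\le C/K$ and $\varphi=\sum_k\varphi_k\le2$.

Changing one count from $y$ to $y'$ changes $\imath$ by at most $\varphi(y)+\varphi(y')$. The
Efron--Stein inequality gives $\Var(\imath\mid\theta)\le Cd$. Changing $\theta_k$ changes
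$\E(\imath\mid\theta)$ by $O(1)$. Indeed, the change at fixed $Y$ is at most
$\sum_i\varphi_k(Y_i)$, and the two samples can be coupled so as to differ in $O(1)$ places
on average. A second use of the Efron--Stein inequality gives $\Var(\imath)\le Cd$. The same
argument applies to $\imath'$.

\emph{Step 2: $\E\imath'-\E\imath\ge c\tau d$.} Given $Y'$, the law of $Y$ does not depend on
$\theta$. So the difference is the conditional mutual information $I(\theta;E\mid Y)$. The
$E_i$ are independent given $(\theta,Y)$, and conditioning reduces entropy. Hence
\[
I(\theta;E\mid Y)\ge K\,I(\theta;E_1\mid\mathcal H),\qquad\mathcal H=(Y,E_2,\dots,E_K).
\]
Let $b$ be a large fixed integer, and consider the disjoint sets
\[
\mathcal Y_k=\{y:d^2+(k-b)d\le y<d^2+(k-b+1)d\}.
\]
Condition on $Y_1=y\in\mathcal Y_k$ and on all the coordinates of $\theta$. By
Lemma~\ref{mean}, $pv_1-y$ has second moment at most $C_0^2d^2$, with $C_0$ independent of
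$b$.

When $\theta_k$ passes from $0$ to $1$, the conditional law of $v_1$ is replaced by its
mixture with a law on $I_k$. By \eqref{stirling} and Lemma~\ref{mean}, $Q_k(y)$ and $Q(y)$ are
both of order $1/(Kd)$, so the new component has weight at least $c$. On $I_k$ we have
$pn-y\ge(b-1)d$. Taking $b\ge C_0+2$, we see that the conditional mean of $E_1$ increases by
at least $c\tau d$. Under both laws, $E_1-\tau y$ has second moment at most $C\tau d^2$. By
the Cauchy--Schwarz inequality, their squared Hellinger distance is at least $c\tau$.

Let $\beta_k$ be the probability that $\theta_k=1$, given $\mathcal H$ and the other
coordinates of $\theta$. On $\{Y_1\in\mathcal Y_k\}$, the information about $\theta$ is at
least the information about $\theta_k$ given these other coordinates. Since relative entropy
dominates the squared Hellinger distance,
\[
I(\theta;E_1\mid\mathcal H)\ge c\tau\sum_k\E\bigl(\ind{Y_1\in\mathcal Y_k}\min(\beta_k,1-\beta_k)\bigr).
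\]
Given the other coordinates, the $k$th expectation is half the mass of
$\{Y_1\in\mathcal Y_k\}$ under the minimum of the two laws of $\mathcal H$. Both laws are
products over the colors, so this mass is at least $(c/K)(1-C/K)^{K-1}\ge c/K$. The claim
follows.

\emph{Step 3: conclusion.} Suppose that a kernel converts $(Y,V)$ into a vector $\hat Y$
whose law is within $\delta$ of that of $Y'$ for every $\theta$. For fixed $y'$, Markov's
inequality gives $\P(\imath'(\theta,y')>x)\le e^{-x}$. On the event $\{\imath\le x-3L\}$, the
probability of each value of $(\theta,Y,V)$ is at most $e^{x}K^{-3}$ times the product of the
marginal probabilities of $\theta$ and $Y$. Summing over $V\le K^2$ and using
$\P(V>K^2)\le C/K$, we get for all real $x$
\[
\P(\imath'>x)\le\delta+\P(\imath'(\theta,\hat Y)>x)\le\P(\imath+3L>x)+\delta',
\qquad\delta'=\delta+C/K .
\]
We may assume $\delta'<1$. Evaluate the quantile functions of $\imath'$ and $\imath+3L$ at
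$U$ and $U+\delta'$ modulo $1$, with $U$ uniform. In this coupling $\imath'-\imath-3L\le0$
with probability at least $1-\delta'$. This variable has variance at most $Cd$, and its mean
is at least $cu\sqrt d-3L$, where $L=o(\sqrt d)$. Cantelli's inequality gives
$\delta'\ge cu^2/(1+cu^2)$ for large $K$.
\end{proof}

\begin{theorem}\label{thm2}
Let $\mu^0$ be of Pareto type. Then $\Delta(\cU_p,\cB_p)\to0$ if and only if
$Kp^{5a+2}\to0$. If $Kp^{5a+2}\to\infty$, then $\delta(\cU_p,\cB_p)\to1$, whereas
$\delta(\cB_p,\cU_p)\to0$.
\end{theorem}
\begin{proof}
Since $(Kp)^{-2/3}d\le N^{-1/3}$, condition \eqref{hyp} for $(p,q)$ implies it for
$(p_\pm,q)$, with a smaller $\epsilon$. By Proposition~\ref{upper} and Lemma~\ref{order},
\begin{equation}\label{UB}
\text{condition \eqref{hyp} implies }\Delta(\cU_p,\cB_q)\to0 .
\end{equation}
For $q=p$ we have $\kappa\sim p$ and $p^2d=(Kp^{5a+2})^{1/(2a+1)}$. Sufficiency follows from
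\eqref{UB} when $N\ge K^{\epsilon_0}$, and from Proposition~\ref{sparse} otherwise.

Suppose now that $Kp^{5a+2}\ge c$ along a subsequence. Then $N\ge\sqrt K$ for large $K$, and
$p_+=p(1+O(p^2))$. Hence $p'=p_+(1+p/3)\le-\log(1-p)$. Lemma~\ref{order} gives
$\delta(\cB_p,\cU_p)\to0$ and $\delta(\cU_p,\cB_p)\ge\delta(\cP_{p_+},\cP_{p'})-o(1)$.
Proposition~\ref{lower} applies with some $u>0$, and with every $u$ if $Kp^{5a+2}\to\infty$.
\end{proof}

\subsection{Pareto distributions with adjusted rates}
A suitable choice of $q$ removes the obstruction of Theorem~\ref{thm2}.

\begin{theorem}\label{thm3}
Let $\mu^0$ be of Pareto type and $p\le(\log K)^{-21/(2-a)}$. Then
$\Delta(\cU_p,\cB_{p/(1+p)})\to0$. If in addition $Kp^a\ge K^\epsilon$ for a fixed
$\epsilon>0$, then $\Delta(\cU_p,\cB_q)\to0$ if and only if
\[
\frac q{1-q}=p\left(1+o\bigl((Kp^a)^{-1/(4a+2)}\bigr)\right).
\]
\end{theorem}
\begin{proof}
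The displayed condition is $\kappa^2d\to0$. The positive statements thus follow from
\eqref{UB} and Proposition~\ref{sparse}.

Conversely, suppose that $\kappa\ge u/\sqrt d$ along a subsequence on which $q/(1-q)-p$ has a
constant sign. Let $p'=p(1\pm u/\sqrt d)$, with that sign, and $q'=p'/(1+p')$. By \eqref{UB}
and Proposition~\ref{upper}, $\Delta(\cU_p,\cP_p)\to0$ and $\Delta(\cB_{q'},\cP_{p'})\to0$.
For the positive sign, $q\ge q'$, and so $\delta(\cU_p,\cB_q)\ge\delta(\cP_p,\cP_{p'})-o(1)$.
For the negative sign, $\delta(\cB_q,\cU_p)\ge\delta(\cP_{p'},\cP_p)-o(1)$. Both bounds stay
away from $0$ by Proposition~\ref{lower}.
\end{proof}

Our last result shows that a logarithmic restriction on $p$ cannot be avoided.

\begin{theorem}\label{thm4}
Let $\mu^0$ be of Pareto type, $p\to0$ and $p\ge(\log K)^{-1/2+\epsilon}$ for a fixed
$\epsilon>0$. Then $\liminf_{K\to\infty}\inf_q\Delta(\cU_p,\cB_q)\ge1/2$.
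\end{theorem}
\begin{proof}
Define $q^*$ by $q^*/(1-q^*)=p(1-p^2/6)$. By Lemma~\ref{order}, it suffices to show that
$\delta(\cP_{p_+},\cB_{q^*})$ and $\delta(\cB_{q^*},\cP_{p_-})$ are at least $1/2-o(1)$. The
first bound covers $q\ge q^*$ and the second covers $q\le q^*$. In this proof $B$ has rate
$q^*$ and $P$ has rate $p_\pm=p(1+o(p^2))$. For each ordering $(X,Z)$ of these kernels, we
construct two parameters whose laws are at distance $o(1)$ under $X$ and $1-o(1)$ under $Z$.
This gives the required bounds by the triangle inequality.

Let $|z|=1$ and $x=\Re(1-z)\in(0,2]$. Using $|1-z|^2=2x$, we find
\[
\frac{|1-\phi_B(z)|^2}{1-|\phi_B(z)|^2}=p\Bigl(1-\frac{p^2}6\Bigr),\qquad
\frac{|1-\phi_P(z)|^2}{1-|\phi_P(z)|^2}=p\Bigl(1-\frac{p^2x}6+o(p^2)\Bigr),
\]
uniformly in $z$. Take $x_1\in\{1/2,3/2\}$, $m=\lfloor1/(2px_1)\rfloor$ and
$F(w)=(1-w)w^m/2$. Let $\Lambda_X=\max_{|z|=1}|F(\phi_X(z))|$.

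With $y=|\phi_X(z)|^2$, the quantity $4|F(\phi_X(z))|^2$ is the above ratio multiplied by
$(1-y)y^m$. The latter function has its maximum $c_m\asymp p$ at $1-y=1/(m+1)$. In both
models $1-y\sim2px$. So this maximum is attained, and $(1-y)y^m/c_m$ converges uniformly to
$(x/x_1)e^{1-x/x_1}$, which has a unique maximum at $x_1$. Therefore
\[
4\Lambda_B^2=pc_m(1-p^2/6),\qquad4\Lambda_P^2=pc_m\bigl(1-p^2x_1/6+o(p^2)\bigr).
\]
We can thus choose $x_1$ so that $\Lambda_Z/\Lambda_X=1+p^2/24+o(p^2)$.

Let $k=\lfloor L/(4\log(1/\Lambda_X))\rfloor$, so that $cL/\log L\le k\le L$. The number
$\Omega=(\Lambda_Z/\Lambda_X)^{k/2}$ is $K^{o(1)}$, and it exceeds every fixed power of $L$
by the assumption on $p$. Define $h$ by
\[
\sum_nh_nw^n=K^{-1/2}(\Lambda_X\Lambda_Z)^{-k/2}F(w)^k .
\]
Then $h$ is supported in $[1,L^2]$, $\sum|h_n|\le K^{-1/4}$ and $\sum h_n=\sum nh_n=0$. In
particular $\mu^1=\mu^0+h$ is admissible. We compare $(K,\mu^0)$ with $(K,\mu^1)$. The
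generating function of $hX$ is obtained by substituting $w=\phi_X(z)$, and similarly for
$hZ$. Hence
\[
\sup_j|(hX)_j|\le\frac1{\Omega\sqrt K},\qquad\sum_{j\ge0}|(hZ)_j|\ge\frac\Omega{\sqrt K}.
\]
Both sequences are bounded by $e^{-j}$ for $j\ge L^3$. So $\sqrt K|(hZ)_j|\to\infty$ for some
$j=j(K)$. The number of colors with count $j$ is observable, since $K_0=K$, and its variance
is at most $K$. It separates the two parameters under $Z$.

Under $X$, let $\Pi^s(n,j)=\mu^s_nX(n,j)$, $s=0,1$, be the two laws of the pair (size, count),
and let $Q^s=\mu^sX$. Lemma~\ref{mean} gives $Q^0_j\ge cp^a(j+1)^{-a-1}$. It also shows that
under $\Pi^0$ the size has conditional second moment at most $C(j+1)^2/p^2$ given the count
$j$. Put $\tilde\Pi(n,j)=\Pi^0(n,j)Q^1_j/Q^0_j$. Its $\chi^2$ divergence from $\Pi^0$ is
$\sum_j(hX)_j^2/Q^0_j=o(1/K)$. So samples of $K$ colors from $\tilde\Pi$ and from $\Pi^0$ are
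at distance $o(1)$.

The laws $\tilde\Pi$ and $\Pi^1$ have the same count marginal. Couple them with equal counts,
and couple the sizes maximally given the count. The difference of the sizes has mean at most
$Cp^{-1}\sum_j(j+1)|(hX)_j|=o(K^{-1/2})$ in absolute value. Its second moment is at most
\[
\sum_nn^2|h_n|+Cp^{-2}\sum_j(j+1)^2|(hX)_j|=o(1).
\]
The totals of $K$ such colors differ by $o_P(\sqrt K)$. Lemma~\ref{smooth} with $b=2$ shows
that the corresponding laws of $(W,V)$ are at distance $o(1)$, which completes the proof.
\end{proof}

\section{Concluding remarks on the choice of a sampling rule}\label{conclusion}
Inference about an unknown size distribution can be transferred between the two rules
of~\cite{FGR} only if $p$ is small relative to the number of colors. With finite variance,
equivalence ends as soon as some colors are seen twice. With a Pareto tail of shape $1<a<2$,
most repeated colors are large ones and repeated balls are a minor perturbation, so that
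equivalence extends much further. When the uniform model is used as an approximation of
packet sampling with probability $q$, in the range of Theorem~\ref{thm3}, the number of draws
should be taken to be $qV/(1-q)$ rather than $qV$.

Two questions are left open. We have not treated the boundary case $a=2$. Also,
Theorems~\ref{thm3} and~\ref{thm4} place the limit of equivalence with an adjusted rate
between two powers of $1/\log K$, but they do not identify the exponent. The constant
$21/(2-a)$ has not been optimized.

\end{document}
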